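# Finite elements for Dirichlet boundary control on polygons: sharp orders, resonance and exponential convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the finite element method of Du and Cai for unconstrained Dirichlet boundary control with $L^2$ cost. The domain is a planar polygon, the scalar coefficient is piecewise constant, and part of the boundary may be insulated. If a singular exponent on the controlled boundary is at most $1/2$, a generic target has no optimal control, and the method approximates a relaxed problem. On fitted quasi-uniform meshes we determine the worst error over $L^2$ targets, up to at most a logarithm.

If $1/2$ is itself such an exponent, this error has the exact order $|\log h|^{-1/2}$. For generic targets, the best piecewise polynomial control with $N$ coefficients then misses the infimum of the cost by the exact order $1/N$.

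Otherwise, for piecewise analytic targets, the method converges exponentially on geometric meshes, provided the degree is a large enough multiple of the number of layers. In the norm of the cost functional, this convergence is uniform in the regularization parameter $\gamma\in(0,1]$. Reducing the boundary mass near the vertices gives the same convergence for all exponents.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, divided into finitely many Lipschitz polygons $\Omega_i$, and let $\alpha$ be a positive constant on each of them. Let $\Gamma\subset\partial\Omega$ be a nonempty finite union of closed segments, possibly the whole boundary. Given $y_d\in L^2(\Omega)$ and $\gamma>0$, we study the problem
$$\min J(u),\qquad J(u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\gamma2\|u\|_{L^2(\Gamma)}^2,\tag{1}$$
subject to
$$-\nabla\cdot(\alpha\nabla y)=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,\qquad \partial y/\partial\mathbf n=0\ \text{ on }\partial\Omega\setminus\Gamma.\tag{2}$$

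Most of the numerical analysis concerns $\alpha=1$ and $\Gamma=\partial\Omega$. Casas and Raymond [6] and May, Rannacher and Vexler [13] treated linear elements on convex polygons. For regular targets and a polygon with largest angle $\omega$, Apel, Mateos, Pfefferer and Rösch [1] obtained every order below $\min(1,\pi/\omega-1/2)$. Boundary concentrated meshes were studied in [16], convex polyhedra in [15], and nonconforming methods recently in [4, 7]. All these rates are algebraic. Exponential convergence was proved for Neumann-type boundary control in [19].

Du and Cai [10] eliminated the control and wrote the discrete problem as a system for the state $y$ and the adjoint state $z$. For elements of degree $k$ they proved order $k-1/2$ when $y\in H^k$ and $z\in H^{k+1}$, with constants depending on $\gamma$. They pointed out that on polygons this regularity restricts their estimates to $k=1$. They also observed sharper corner behaviour for small $\gamma$.

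Their discrete system is uniquely solvable for every problem of the form (2), even when $u\mapsto y$ is unbounded in $L^2$. We determine its limit, its rate of convergence, and what high order elements can achieve.

Let $\Lambda$ be the set of singular exponents at vertices on $\Gamma$, and $\Lambda'$ the set of positive exponents at the other vertices. Both are defined in Section 2. Put
$$\mu=\min\Big\{\tfrac12,\ \min_{\lambda\in\Lambda}\big|\lambda-\tfrac12\big|,\ \min_{\lambda'\in\Lambda'}2\lambda'\Big\}.\tag{3}$$
We speak of *resonance* if $1/2\in\Lambda$. It occurs, for instance, when the control acts on part of a straight wall whose remainder is insulated. A property holds for *generic* targets if it holds outside a proper linear subspace. Our results are as follows.

- Every target has an optimal control if and only if $\min\Lambda>1/2$. In general, minimizing sequences converge to a relaxed solution with cost-free point sources at some vertices (Theorem 1).
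- On fitted quasi-uniform meshes, with $k$ and $\gamma$ fixed, the worst error over $\|y_d\|_{L^2}\le1$ has order $h^\mu$ if $\mu>0$, up to a logarithm in exceptional cases (Theorem 3). Thus, below the exponent $1/2$, a stronger singularity can give faster convergence. At resonance the order is $|\log h|^{-1/2}$, and we find the leading constant (Theorem 4).
- At resonance and for generic targets, the best piecewise polynomial control with $N$ coefficients is suboptimal by the exact order $1/N$, whatever its breakpoints and degrees (Theorem 2).
- For piecewise analytic targets, geometric meshes and sufficiently high degree, the error with $N$ unknowns is $O(\exp(-cN^{1/3}))$ in the absence of resonance. This holds in the norm of the cost functional, uniformly in $\gamma\in(0,1]$. At resonance it fails for generic targets, but a change of the boundary mass matrix restores it (Theorem 5).

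Several tools come from earlier work. The singular expansion goes back to Kellogg [12]. The failure of $L^2$ flux estimates at a flat junction is familiar from the mixed problem [5]. Dual singular functions were used for $L^2$ Dirichlet data in [2]. Extension by zero at interior nodes is used in [10] and earlier in [17], and approximation on geometric meshes follows [3, 14].

Section 2 sets up the variational formulation, and Section 3 discusses solvability and the order barrier. Section 4 introduces the method. Sections 5 and 6 analyze the error on quasi-uniform and geometric meshes, and Section 7 gives two examples.

## 2 A variational formulation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with a subscript for other sets, and $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. The constants in $\lesssim$ and $\approx$ do not depend on discretization parameters. Before Section 6 they may depend on $\gamma$. Set
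$$a(v,w)=(\alpha\nabla v,\nabla w),\qquad \mathcal A=-\nabla\cdot\alpha\nabla,\qquad \partial_\nu=\alpha\,\partial/\partial\mathbf n,$$
and $V^0=\{v\in H^1(\Omega):v|_\Gamma=0\}$. We call $w\in H^1(\Omega)$ *$a$-harmonic* if $a(w,\psi)=0$ for all $\psi\in V^0$. For $g\in L^2(\Omega)$, let $z_g\in V^0$ solve $a(z_g,\psi)=(g,\psi)$ for all $\psi\in V^0$.

The *vertices* are the corners of $\Omega$ and of the $\Omega_i$, and the end points of $\Gamma$. Those on $\Gamma$ are *control vertices*, and they cut $\Gamma$ into *sides*. The distance to the nearest vertex is $\varrho$. In polar coordinates $(r,\vartheta)$ at a vertex, its *exponents* are the numbers $\lambda\ge0$ for which
$$-(\alpha\phi')'=\lambda^2\alpha\phi$$
has a nonzero solution. The conditions are Dirichlet at an end belonging to $\Gamma$, Neumann at an insulated end, and periodic at an interior vertex. At a control vertex the exponents are positive and simple, and $\phi'\ne0$ at each Dirichlet end.

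Choose $r_0$ so small that the discs of radius $3r_0$ about the vertices are disjoint and meet only boundary and interface segments through their centres. Let $\eta(r)$ be a smooth cut-off, equal to $1$ near $0$ and to $0$ for $r\ge r_0$. Radial cut-offs preserve the homogeneous boundary and transmission conditions.

Index the eigenpairs with $0<\lambda<1$, at all vertices, by $j\in\mathcal I$. Put
$$\sigma_j=\eta\,r^{\lambda_j}\phi_j(\vartheta),\qquad g_j=\mathcal A\sigma_j\in L^2(\Omega),\qquad q_j=-\partial_\nu\sigma_j|_\Gamma.$$
The indices at control vertices form $\mathcal I_0$ if $\lambda_j\le1/2$ and $\mathcal I_1$ if $\lambda_j>1/2$. The other indices form $\mathcal I'$. Let $\mathcal R=\{j\in\mathcal I_0:\lambda_j=1/2\}$. On each side $E$ issuing from the vertex of $j$, we have $q_j=\kappa_{j,E}\,\eta\,r^{\lambda_j-1}$ with $\kappa_{j,E}\ne0$.

**Lemma 1.** *There are $\xi_j\in L^2(\Omega)$ with $(g_i,\xi_j)=\delta_{ij}$ such that*
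$$z_g=\sum_{j\in\mathcal I}(g,\xi_j)\sigma_j+\tilde z_g,\qquad \sum_i\|\tilde z_g\|_{H^2(\Omega_i)}\lesssim\|g\|.\tag{4}$$
*If $\partial_\nu z_g=0$ on $\Gamma$, then on the part $B$ of $\Omega$ within distance $r_0$ of a control vertex,*
$$\|r^{-2}z_g\|_B+\|r^{-1}\nabla z_g\|_B\lesssim\|g\|.\tag{5}$$

*Proof.* The expansion is classical [12]. We recall the argument in order to include the exponent $1$ and to obtain (5). Away from the vertices, ordinary regularity applies.

At a vertex, put $\tau=\log r$ and expand $\eta z_g=r\sum_nv_n(\tau)\phi_n(\vartheta)$ in all normalized eigenfunctions. Then
$$\lambda_n^2v_n-(\partial_\tau+1)^2v_n=F_n,\qquad \sum_n\|F_n\|_{L^2(\mathbb R)}^2\lesssim\|g\|^2.$$
If $\lambda_n\ne1$, the symbol at frequency $\omega$ has modulus $\gtrsim1+\lambda_n^2+\omega^2$. The Fourier transform gives solutions $\tilde v_n$ such that $\tilde v=\sum_{\lambda_n\ne1}\tilde v_n\phi_n$ is piecewise $H^2$ on the strip. Equivalently, $w=r\tilde v$ has $r^{-2}w$, $r^{-1}\nabla w$ and its piecewise second derivatives in $L^2$.

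Finite energy at $r=0$ gives $v_n-\tilde v_n=c_nr^{\lambda_n-1}$. Since $v_n$ vanishes for large $r$, we have $c_n=0$ if $\lambda_n>1$, and $|c_n|\lesssim\|g\|$ otherwise.

If $\lambda_n=1$, the equation bounds $v_n'$ in $H^1(\mathbb R)$. As $r\phi_n$ is linear on each sector, $rv_n\phi_n$ is piecewise $H^2$. This proves (4). No nonzero combination of the $\sigma_j$ is piecewise $H^2$, so $(g_i,\xi_j)=\delta_{ij}$.

On a side, the flux is a sum of three kinds of terms: nonzero multiples of $c_ne^{(\lambda_n-1)\tau}$, a function in $L^2(\mathbb R)$, and possibly a nonzero multiple of the $v_n$ with $\lambda_n=1$. The last grows at most like $|\tau|^{1/2}$. If the flux vanishes, letting $\tau\to-\infty$ shows that all $c_n$ vanish. The remaining identity bounds that $v_n$ in $L^2(\mathbb R)$, and (5) follows. ∎

By (4), $\partial_\nu z_g\in L^p(\Gamma)$ for some $p>1$, and
$$a(z_g,w)=(g,w)+(\partial_\nu z_g,w)_\Gamma\qquad\forall w\in H^1(\Omega).\tag{6}$$
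Define $z_g^\flat=z_g-\sum_{j\in\mathcal I_0}(g,\xi_j)\sigma_j$. Fix $s\in(0,1/2)$ with $s\le\lambda_j-1/2$ for all $j\in\mathcal I_1$. For $f=\partial_\nu z_g^\flat$ and $0<t\le1$ there is $f_t$, belonging to $H_0^1$ of each side, such that
$$\|f-f_t\|_\Gamma+t\|f_t'\|_\Gamma\lesssim t^s\|g\|,\qquad\text{and hence}\qquad\|f\|_{\Gamma\cap\{\varrho<t\}}\lesssim t^s\|g\|.\tag{7}$$
Indeed, for $q_j$ take $\min(1,r/t)q_j$. The regular part lies in $H^{1/2}\subset H^s=[L^2,H_0^1]_s$ on each side.

Define the bounded operator $S_0:L^2(\Gamma)\to L^2(\Omega)$ by $(S_0v,g)=-(v,\partial_\nu z_g^\flat)_\Gamma$. By (6), the $a$-harmonic function with trace $v$ is
$$Sv=S_0v+\sum_{j\in\mathcal I_0}m_j(v)\xi_j,\qquad m_j(v)=\int_\Gamma vq_j\,ds.\tag{8}$$
A control $v\in L^2(\Gamma)$ is *admissible* if these integrals converge absolutely. Formula (8) then gives its state by transposition. We understand (1) as a problem over admissible controls, which include bounded functions and traces of $H^1$ functions.

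Give $L^2(\Gamma)\times L^2(\Omega)$ the norm $\|(v,w)\|_\gamma^2=\gamma\|v\|_\Gamma^2+\|w\|^2$. The *relaxed solution* $(u,y)$ is the orthogonal projection of $(0,y_d)$ onto the closed subspace
$$\mathcal G=\Big\{\Big(v,\ S_0v+\sum_{j\in\mathcal I_0}c_j\xi_j\Big):v\in L^2(\Gamma),\ c_j\in\mathbb R\Big\}.\tag{9}$$
Since $z_{g_j}^\flat=0$ for $j\in\mathcal I_0$, we have $y=S_0u+\sum_{j\in\mathcal I_0}b_j\xi_j$ with $b_j=(y,g_j)$.

Let $z=z_{y-y_d}$. Orthogonality of $(u,y-y_d)$ to $\mathcal G$ says precisely that $z=z_{y-y_d}^\flat$ and $\partial_\nu z=\gamma u$. Thus (7) applies to $\gamma u$, and (6) gives the adjoint equation of [10]:
$$a(z,\phi)-\gamma(u,\phi)_\Gamma-(y,\phi)=-(y_d,\phi)\qquad\forall\phi\in H^1(\Omega).\tag{10}$$

## 3 Solvability and an order barrier

**Theorem 1.** *Every admissible control satisfies*
$$J(v)-\inf J=\tfrac12\|(v,Sv)-(u,y)\|_\gamma^2.\tag{11}$$
*If $\min\Lambda>1/2$, the infimum is attained for every target. Otherwise it is attained only for targets in a proper linear subspace.*

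*Proof.* Suppose $(p,c)\in L^2(\Gamma)\times\mathbb R^{\mathcal I_0}$ is orthogonal to $(v,m(v))$ for all smooth $v$ vanishing near the vertices. Then $p=-\sum c_jq_j$. The exponents at each vertex are distinct and at most $1/2$, so this function lies in $L^2$ only if $c=0$. Hence the pairs $(v,Sv)$ with such $v$ are dense in $\mathcal G$, and (11) is the theorem of Pythagoras.

The infimum is therefore attained exactly when $u$ is admissible and $m(u)=b$. This is a linear condition on $y_d$, and it is void if $\mathcal I_0=\emptyset$. Adding $\xi_j$ to $y_d$, with $j\in\mathcal I_0$, leaves $u$ unchanged and increases $b_j$ by one. So the condition cannot then hold for all targets. ∎

For $j\in\mathcal R$ the integral $m_j(u)$ converges by (7). The strength of the point source is
$$d_j=b_j-m_j(u).$$
This is a bounded linear functional of $y_d$, and it equals $1$ for $y_d=\xi_j$. At resonance, therefore, $d\ne0$ for generic targets, including some polynomials.

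Let $\Sigma_N$ consist of the piecewise polynomials on the sides of $\Gamma$ with at most $N$ coefficients in total. Their breakpoints and degrees are arbitrary.

**Theorem 2.** *If $1/2\in\Lambda$ and $d\ne0$, then $\inf_{v\in\Sigma_N}J(v)-\inf J\approx N^{-1}$ for large $N$.*

*Proof.* A polynomial $p$ of degree less than $n$ on an interval $I\subset(0,\infty)$ satisfies
$$\int_I|p|\,r^{-1/2}dr\le\big(2+\sqrt{2\log n}\big)\|p\|_I.$$
To see this, shift $I$ to the origin, which increases the weight, and scale it to $(0,1)$. Use $\|p\|_\infty\le n\|p\|_I$ on $(0,n^{-2})$, and the Cauchy–Schwarz inequality on the rest. Summing over the pieces gives
$$|m_j(v)|\lesssim N^{1/2}\|v\|_\Gamma,\qquad v\in\Sigma_N,\ j\in\mathcal R.\tag{12}$$
Split $m_j(v-u)$ at $r=2^{-N}$. Use Cauchy–Schwarz on the outer part, and (12) and (7) on the inner part. This yields
$$|m_j(v-u)|\lesssim N^{1/2}\big(\|v-u\|_\Gamma+2^{-sN}\big).\tag{13}$$
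Since $d_j=m_j(v-u)-(Sv-y,g_j)$, the lower bound follows from (11).

For the upper bound, choose a step function $v_0$ with $O(N)$ steps and $\|u-v_0\|_\Gamma\lesssim N^{-1/2}$. A uniform partition suffices for the $H^{1/2}$ part of $u$, and a graded one for its singular powers. By (13), $m_j(v_0)=O(1)$ for $j\in\mathcal R$.

Let $\bar q_j$ equal the mean of $q_j$ on each of $N$ consecutive dyadic intervals at its vertex, and zero elsewhere. Then $m_j(\bar q_j)=\|\bar q_j\|_\Gamma^2\approx N$. Adding multiples of the $\bar q_j$, of norm $O(N^{-1/2})$, we reach the moments $b_j$ for $j\in\mathcal R$.

For $j\in\mathcal I_0\setminus\mathcal R$, take a fixed step function dual to the powers $r^{\lambda_i-1}$ at its vertex. Scaled to length $\epsilon$ and normalized, it changes $m_j$ by one, leaves the other moments unchanged, and has norm $O(\epsilon^{1/2-\lambda_j})$. These moments can thus be corrected at arbitrarily small cost. We obtain $v\in\Sigma_{CN}$ with $\|u-v\|_\Gamma\lesssim N^{-1/2}$ and $y-Sv=S_0(u-v)$. Now apply (11). ∎

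## 4 Finite element approximation and preliminary results

All triangulations are uniformly shape regular and *fitted*: they resolve the $\Omega_i$ and have the vertices among their nodes. Let $V_h$ be the continuous piecewise polynomials of degree $k\ge1$, let $V_h^0=V_h\cap V^0$, and let $U_h=V_h|_\Gamma$.

Given a weight $0<\chi\le1$ on $\Gamma$, we seek $(y_h,z_h)\in V_h\times V_h^0$ with
$$\begin{aligned}a(y_h,\psi)&=0&&\forall\psi\in V_h^0,\\ a(z_h,\phi)-\gamma(\chi y_h,\phi)_\Gamma-(y_h,\phi)&=-(y_d,\phi)&&\forall\phi\in V_h,\end{aligned}\tag{14}$$
and put $u_h=y_h|_\Gamma$. The choice $\chi=1$ is the method of [10]. We use it until Section 6.

Let $\mathcal G_h$ be the space of solutions of the first equation, and $S_hv\in\mathcal G_h$ the one with trace $v\in U_h$. We identify $\theta\in\mathcal G_h$ with the pair $(\theta|_\Gamma,\theta)$. The norm $\|\cdot\|_{\gamma\chi}$ has the weight $\gamma\chi$ in its boundary term.

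**Lemma 2.** *System (14) has a unique solution. For every pair $p\in L^2(\Gamma)\times L^2(\Omega)$,*
$$\|p-y_h\|_{\gamma\chi}^2=\inf_{\theta\in\mathcal G_h}\|p-\theta\|_{\gamma\chi}^2+\sup_{\theta\in\mathcal G_h}\frac{\langle p-(0,y_d),\theta\rangle_{\gamma\chi}^2}{\|\theta\|_{\gamma\chi}^2}.\tag{15}$$
*For $p=(u,y)$ the inner product equals $a(z,\theta)-\gamma((1-\chi)u,\theta)_\Gamma$.*

*Proof.* The splitting $V_h=V_h^0\oplus\mathcal G_h$ is $a$-orthogonal. Tested with $\mathcal G_h$, the second equation says that $y_h$ is the orthogonal projection of $(0,y_d)$ onto $\mathcal G_h$. Tested with $V_h^0$, it determines $z_h$. Now use the theorem of Pythagoras and (10). ∎

Point sources will be produced by concentrated controls. For each side, fix a thin rhombus in $\mathbb C$ having that side as its long diagonal. On it, $\varrho$ denotes the distance to the end points of the side.

**Lemma 3.** *For small $\epsilon>0$ and $j\in\mathcal I_0\cup\mathcal I_1$ there are controls $\psi_j^\epsilon$, holomorphic on each rhombus, such that*
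$$m_i(\psi_j^\epsilon)=\epsilon^{\lambda_i-1/2}\delta_{ij}\quad(i\in\mathcal I_0\cup\mathcal I_1),\qquad|\psi_j^\epsilon|\lesssim\epsilon^{-3/2}\varrho\,e^{-c\varrho/\epsilon}.\tag{16}$$

*Proof.* Take a side $E$, of length $|E|$, at the vertex of $j$. Choose a polynomial $p_j$ with $p_j(0)=0$ and
$$\kappa_{i,E}\int_0^\infty p_j(t)e^{-t}t^{\lambda_i-1}dt=\delta_{ij}$$
for all indices $i$ at this vertex. These functionals are independent, because their values on $t^n$ have different orders of growth as $n\to\infty$. Define
$$\psi_j^\epsilon=\epsilon^{-1/2}p_j(r/\epsilon)e^{-r/\epsilon}\big(1-e^{-(|E|-r)/\epsilon}\big)$$
on $E$, and zero on the other sides. The pointwise bound holds, and $\epsilon^{1/2-\lambda_i}m_i(\psi_j^\epsilon)=\delta_{ij}+O(e^{-c/\epsilon})$. Taking linear combinations makes this matrix the identity. ∎

In the rest of this section and in Section 5, the meshes are quasi-uniform, $h$ is small and $k$ is fixed. The Lagrange interpolant $\Pi_h$ satisfies
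$$\|\nabla(\sigma_j-\Pi_h\sigma_j)\|\lesssim h^{\lambda_j},\qquad\|\nabla(\tilde z_g-\Pi_h\tilde z_g)\|\lesssim h\|g\|.\tag{17}$$
Let $\|v\|_{1/2}$ be the least $H^1(\Omega)$ norm of an extension of $v$. If $v$ lies in $H_0^1$ of each side, then $\|v\|_{1/2}^2\lesssim\|v\|_\Gamma\|v'\|_\Gamma$. Since $S_hv$ minimizes the energy,
$$\|\nabla S_hv\|\lesssim\min\big\{\|v\|_{1/2},\ h^{-1/2}\|v\|_\Gamma\big\}.\tag{18}$$
The first bound uses the Scott–Zhang operator [18], and the second uses extension by zero at the other nodes [10, Lemma 2]. By (6) and (17), the discrete moments $m_j^h(v)=(S_hv,g_j)$ satisfy
$$m_j^h(v)-m_j(v)=a(\sigma_j,S_hv)=O\big(h^{\lambda_j}\|\nabla S_hv\|\big).\tag{19}$$

Let $\lambda'=\min\Lambda'$. Let $\mu_0$ be the least of $1/2$, $2\lambda'$ and the numbers $\lambda_j-1/2$ for $j\in\mathcal I_1$. Then $\mu_0>0$ and $\mu_0\ge\mu$.

**Lemma 4.** *For $v\in U_h$, $\theta=S_hv$ and $g\in L^2(\Omega)$,*
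$$|a(z_g^\flat,\theta)|\lesssim h^{\mu_0}\|g\|\,\|\theta\|_\gamma,\qquad\Big\|\theta-S_0v-\sum_{j\in\mathcal I_0}m_j^h(v)\xi_j\Big\|\lesssim h^{\mu_0}\|\theta\|_\gamma.\tag{20}$$

*Proof.* By (6), the inner product of the last function with $g$ is $a(z_g^\flat,\theta)$. So it suffices to prove the first estimate. For $\tilde z_g$ and for $\sigma_j$ with $j\in\mathcal I_1$, subtract the interpolant and use (17) and (18).

Let $j\in\mathcal I'$. Choose a radial cut-off $\zeta$ that equals $1$ near the support of $\sigma_j$ and vanishes for $r\ge2r_0$. The discrete Caccioppoli inequality [9] bounds $\nabla\theta$ near the support of $\zeta$ by $C\|\theta\|$ in $L^2$. Put
$$f=-\alpha(2\nabla\zeta\cdot\nabla\theta+\theta\Delta\zeta),\qquad e=\zeta\theta-z_f.$$
Then $\|f\|\lesssim\|\theta\|$, and integration by parts gives $a(e,\psi)=a(\theta,\zeta\psi)$ for $\psi\in V^0$. For $\psi\in V_h^0$, superapproximation of $\zeta\psi$ bounds this by $Ch\|\theta\|\,\|\psi\|_1$. Superapproximation of $\zeta\theta$ and (17) now give
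$$\|\nabla e\|\lesssim\inf_{\psi\in V_h^0}\|\nabla(e-\psi)\|+h\|\theta\|\lesssim h^{\lambda'}\|\theta\|+\sum_{i\in\mathcal I_0\cup\mathcal I_1}h^{\lambda_i}|(f,\xi_i)|.$$
Near a control vertex, $z_f=-e$ and $f=0$. Applying Lemma 1 to $\eta e$ there shows that $|(f,\xi_i)|\lesssim\|\nabla e\|$. The last sum can thus be absorbed, and $\|\nabla e\|\lesssim h^{\lambda'}\|\theta\|$. Consequently
$$|a(\theta,\sigma_j)|=|a(e,\sigma_j-\Pi_h\sigma_j)|\lesssim h^{2\lambda'}\|\theta\|.\qquad∎$$

**Lemma 5.** *For every $c\in\mathbb R^{\mathcal I_0}$ there is $v\in U_h$ with $m^h(v)=c$ and $\|v\|_\Gamma\lesssim\sum_jh^{1/2-\lambda_j}|c_j|$.*

*Proof.* Put $\epsilon=Mh$ and $v_j=\Pi_h\psi_j^\epsilon$. By (16) and Cauchy's estimates, with constants independent of $M\ge1$,
$$\|v_j\|_\Gamma\lesssim1,\qquad\|v_j\|_{1/2}\lesssim\epsilon^{-1/2},\qquad|v_j-\psi_j^\epsilon|\lesssim M^{-1}\epsilon^{-1/2}e^{-c\varrho/\epsilon}.$$
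Hence (18) and (19) give $\epsilon^{1/2-\lambda_i}m_i^h(v_j)=\delta_{ij}+O(M^{-\lambda_i})$. For a fixed large $M$, this matrix has a uniformly bounded inverse. ∎

## 5 Analysis of error on quasi-uniform meshes

Write $\ell=|\log h|$ and
$$\mathcal E_h=\sup_{\|y_d\|\le1}\big(\|u-u_h\|_\Gamma+\|y-y_h\|\big).$$
Let $\|y_d\|\le1$. If $v\in U_h$ satisfies $m^h(v)=b$ and $\|v\|_\Gamma\lesssim1$, then (20) first shows that $\|S_hv\|\lesssim1$. Together with (15), it then gives
$$\|(u-u_h,y-y_h)\|_\gamma\le\|(u-v,S_0(u-v))\|_\gamma+Ch^{\mu_0}.\tag{21}$$

We shall obtain $v$ by correcting the moments of a first approximation. Apply (7) to $u$ with $t=h$, and let $v_0$ be the interpolant of the resulting function. Then
$$\|u-v_0\|_\Gamma\lesssim h^s,\qquad\|v_0\|_{1/2}\lesssim h^{s-1/2},\qquad\|v_0\|_{\Gamma\cap\{\varrho<t\}}\lesssim t^s\quad(t\ge h).\tag{22}$$
The middle bound follows by telescoping (7) over dyadic $t\ge h$, since each difference has norm $O(t^{s-1/2})$.

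To estimate $m_j(v_0)$, split the integral dyadically and use an inverse estimate where $\varrho<h$. With (19) this gives, for $j\in\mathcal I_0$,
$$h^{1/2-\lambda_j}|b_j-m_j^h(v_0)|\lesssim h^s+h^{1/2-\lambda_j}\sum_{\substack{h\le t\le1\\ t\text{ dyadic}}}t^{\,s-(1/2-\lambda_j)}.\tag{23}$$

**Theorem 3.** *If $\mu>0$, then*
$$h^\mu\lesssim\mathcal E_h\lesssim h^\mu|\log h|.$$
*The logarithm can be omitted unless $\mu=1/2$ or both $1/2-\mu$ and $1/2+\mu$ belong to $\Lambda$.*

*Proof of the upper bound.* If $\mu=1/2$, then $\mathcal I_0=\mathcal I_1=\emptyset$ and $u$ lies in $H^{1/2}$ of each side. Approximate $u$ stably on each side and set the vertex values to zero. By the discrete Sobolev inequality the error is $O(h^{1/2}\ell^{1/2})$. Now use (21).

Let $\mu<1/2$. Take $s=\min_{\mathcal I_1}(\lambda_j-1/2)$, or any $s\in(\mu,1/2)$ if $\mathcal I_1$ is empty. Both $s$ and $1/2-\lambda_j$ are at least $\mu$. So the right side of (23) is $O(h^\mu)$ unless both equal $\mu$, in which case it is $O(h^\mu\ell)$. Correct the moments of $v_0$ by Lemma 5 and apply (21).

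*Proof of the lower bound.* We treat each way in which the minimum in (3) can be attained.

(i) Let $j\in\mathcal I_0$, so that $\lambda_j<1/2$. The target $y_d=\xi_j$ has $(u,y)=(0,\xi_j)$. By (18), (19) and an inverse estimate on the first edge, $|m_j^h(v)|\lesssim h^{\lambda_j-1/2}\|v\|_\Gamma$ on $U_h$. The identity $1=(y-y_h,g_j)+m_j^h(u_h)$ then gives $\mathcal E_h\gtrsim h^{1/2-\lambda_j}$.

(ii) Suppose $z_g=z_g^\flat$. Then $u=\gamma^{-1}\partial_\nu z_g$ and $y=S_0u$ form the relaxed solution for $y_d=y-g$, and $\|y_d\|\lesssim\|g\|$. Take $g=g_j$ with $j\in\mathcal I_1$. By scaling, $r^{\lambda_j-1}$ has distance $\gtrsim h^{\lambda_j-1/2}$ from the polynomials of degree $k$ on the first edge. Thus $\mathcal E_h\gtrsim h^{\lambda_j-1/2}$.

(iii) In the same construction take $z_g(x)=hZ((x-x_0)/h)$, where $x_0$ is the midpoint of a mesh edge near the middle of a side. Here $Z$ is a fixed smooth function of small support that vanishes on the line of that side and has a nontrivial normal derivative there. Then $\|g\|\approx1$, and $u$ has distance $\gtrsim h^{1/2}$ from $U_h$. Thus $\mathcal E_h\gtrsim h^{1/2}$.

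(iv) Let $j\in\mathcal I'$ with $\lambda_j=\lambda'$. We first find an $a$-harmonic $w$ such that $w-\sigma_j$ is piecewise $H^2$. Let $\varphi$ range over the smooth functions supported in a small disc centred inside a side. The $a$-harmonic function $\varphi-z_{\mathcal A\varphi}$ has the singular coefficients $-(\mathcal A\varphi,\xi_i)$.

If these vectors did not fill $\mathbb R^{\mathcal I}$, some nonzero combination $\xi$ of the $\xi_i$ would be orthogonal to every $\mathcal A\varphi$. Its extension by zero would be harmonic in the disc, and so would vanish there. Also $(\xi,g)=0$ whenever $z_g$ vanishes near the vertices. Hence $\xi$ is harmonic in each $\Omega_i$ and satisfies the transmission conditions. Unique continuation across the interfaces gives $\xi=0$, a contradiction. So $w$ exists.

Let $\theta=S_h(\Pi_hw|_\Gamma)$, and let $e_j$ be the Ritz error of $\sigma_j$. Then $\|w-\theta-e_j\|_1\lesssim h$. Moreover $\|\nabla e_j\|\approx h^{\lambda'}$, by (17) and scaling on an element at the vertex. Galerkin orthogonality gives
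$$-a(\sigma_j,\theta)=a(e_j,w-\theta)=a(e_j,e_j)+O(h^{1+\lambda'})\gtrsim h^{2\lambda'}.$$
For $y_d=-g_j$ we have $(u,y)=0$ and $z=\sigma_j$. Since $\|\theta\|_\gamma\lesssim1$, (15) gives $\mathcal E_h\gtrsim h^{2\lambda'}$. ∎

For $j\in\mathcal R$ put $\kappa_j=\sum_E\kappa_{j,E}^2$, the sum running over the sides at its vertex.

**Theorem 4.** *Let $1/2\in\Lambda$ and $D=\sum_{j\in\mathcal R}d_j^2/\kappa_j$. Uniformly for $\|y_d\|\le1$,*
$$\|u-u_h\|_\Gamma^2=\frac{D}{|\log h|}+O\big(|\log h|^{-3/2}\big),\qquad\|y-y_h\|^2=O\big(|\log h|^{-3/2}\big).$$
*In particular, $\mathcal E_h\approx|\log h|^{-1/2}$. The constant $D$ depends neither on the meshes nor on $k$.*

*Proof.* For $j\in\mathcal R$ put $w_j=\Pi_h(\min(1,r/h)q_j)$. These functions have disjoint supports. We have $|w_j|\lesssim(r+h)^{-1/2}$ everywhere, and $|w_j-q_j|\lesssim hr^{-3/2}$ for $r\ge h$. A dyadic piece of $w_j$ at distance $t\ge h$ has $\|\cdot\|_{1/2}$ norm $O(t^{-1/2})$, so $\|w_j\|_{1/2}\lesssim h^{-1/2}$. With (19) and (7), we obtain
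$$\|w_j\|_\Gamma^2=\kappa_j\ell+O(1),\qquad m_i^h(w_j)=\delta_{ij}\kappa_j\ell+O(h^{\lambda_i-1/2})\quad(i\in\mathcal I_0),\qquad\|S_0w_j\|\lesssim1.$$
Also $m_j^h(v_0)=m_j(u)+O(h^s\ell^{1/2})$, by (7), (19) and (22).

By these estimates, (23) and Lemma 5, there is $v_1\in U_h$ of norm $O(\ell^{-1})$ such that
$$v=v_0+\sum_{j\in\mathcal R}\frac{d_j}{\kappa_j\ell}\,w_j+v_1$$
satisfies $m^h(v)=b$. Then (21) gives
$$\gamma\|u-u_h\|_\Gamma^2+\|y-y_h\|^2\le\gamma D/\ell+O(\ell^{-3/2}).\tag{24}$$

Conversely, (18), (19) and an inverse estimate on the first edge give $|m_j^h(v)-(v,w_j)_\Gamma|\lesssim\|v\|_\Gamma$ for all $v\in U_h$. Apply this to $u_h-v_0$. Since $m_j^h(u_h)=b_j-(y-y_h,g_j)$, we find from (24) that
$$(u_h-v_0,w_j)_\Gamma=d_j+O(\ell^{-1/2}).$$
Bessel's inequality yields $\|u-u_h\|_\Gamma^2\ge D/\ell-O(\ell^{-3/2})$. Together with (24), this proves both expansions. Finally, $D>0$ for $y_d=\xi_j$ with $j\in\mathcal R$. ∎

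## 6 Analysis of error on geometric meshes

In this section $0<\gamma\le1$, and each $y_d|_{\Omega_i}$ extends analytically to a neighbourhood of $\overline{\Omega_i}$. Constants may depend on $y_d$. Unless stated otherwise, they do not depend on $\gamma$.

In a *geometric mesh with $L$ layers*, the elements touching a vertex have diameter $\approx2^{-L}$. Every other element has diameter comparable to its distance from the vertices. We take $k=ML$ with a fixed integer $M$. There are $\approx L$ elements, and $N=\dim V_h\approx L^3$. The *reduced weight* is
$$\chi=t^{1/M}\ \text{ where }\varrho<t,\qquad\chi=1\ \text{ elsewhere},\qquad t=2^{-L/M}.\tag{25}$$

We also need the limit problem $\gamma=0$. Let $y^0$ be the projection of $y_d$ onto the $L^2$ closure of the $a$-harmonic functions, and let $z^0=z_{y^0-y_d}$. By (6), a function $g$ is orthogonal to this closure exactly when $\partial_\nu z_g=0$ on $\Gamma$. In particular $\partial_\nu z^0=0$.

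**Lemma 6.** *For $x\in\Omega_i$, $\varrho=\varrho(x)$, $B=\Omega\cap B(x,\varrho/2)$ and $n\ge1$,*
$$|D^nz(x)|\le C^{n+1}n!\,\varrho^{-n}\big(\operatorname{osc}_Bz+\varrho\|y\|_B+\varrho^2\big).$$
*The same holds for $(y^0,z^0)$.*

*Proof.* It suffices to treat discs whose radius is a small multiple of $\varrho$ and which lie in a subdomain or are centred on an interface or on $\partial\Omega$. Away from $\Gamma$, the function $y$ is piecewise analytic by reflection. The assertion is then the classical analytic estimate for $z$.

Consider a disc centred on $\Gamma$. Both functions are smooth up to the side. For $\gamma>0$ this follows by applying Dirichlet regularity alternately to $z$ and $y$. For $\gamma=0$ it is the regularity of the clamped plate.

Subtract from $z$ the analytic solution of $\alpha\Delta z_*=y_d$ with zero Cauchy data, which accounts for the term $\varrho^2$. After scaling we have, on the upper unit half disc,
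$$-\Delta z=y,\qquad\Delta y=0,\qquad z=0\ \text{ and }\ -\partial_2z=\hat\gamma y\ \text{ on }x_2=0,$$
with some $\hat\gamma\ge0$. Normalize so that $z$ and $y$ have $L^2$ norms at most one.

We use Almansi's representation. Choose a harmonic $Y$ with $\partial_2Y=y$. Since $|y|\lesssim1/x_2$, a holomorphic primitive gives such a $Y$ with $|Y|\lesssim1+|\log x_2|$ on a smaller half disc. The functions
$$H=z+\tfrac12x_2Y,\qquad W=\tfrac12Y-\hat\gamma\,\partial_2Y-\partial_2H$$
are harmonic and vanish on $x_2=0$. By odd reflection, $H$ and $G=W+\partial_2H$ extend to a fixed disc, where $|H|\lesssim1$ and $|G|\lesssim1+\hat\gamma$.

If $\hat\gamma=0$, then $Y=2G$. Otherwise fix a small $x_*>0$. For $x_2\le x_*$,
$$Y(x_1,x_2)=e^{(x_2-x_*)/(2\hat\gamma)}Y(x_1,x_*)+\frac1{\hat\gamma}\int_{x_2}^{x_*}e^{(x_2-\tau)/(2\hat\gamma)}G(x_1,\tau)\,d\tau.$$
This formula extends $Y$ analytically, hence harmonically, across the side. The integral kernel has mass $\lesssim\min(1,1/\hat\gamma)$, so the extension is bounded independently of $\hat\gamma$. Interior estimates for $H$ and $Y$ finish the proof. ∎

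We say that a continuous function $w$ is *of type $\beta$* on a set if there, in each subdomain,
$$|D^nw|\le C^{n+1}n!\,\varrho^{\beta-n}\qquad(n\ge1).$$
Decrease $s$ so that $s\le\lambda'$ and $s<1/2-\lambda_j$ for $j\in\mathcal I_0\setminus\mathcal R$. Since $\|y\|\le\|y_d\|$ and $z=z_{y-y_d}^\flat$, Lemmas 1 and 6 show that $z$ is of type $s$ on $\Omega$ and of type $1/2+s$ near the control vertices. In particular, $u$ is holomorphic on sufficiently thin rhombi, with
$$|u|\lesssim\gamma^{-1}\varrho^{s-1/2}.\tag{26}$$

**Lemma 7.** *There are $\beta_0\in(0,1)$ and $c>0$ such that $z^0$ is of type $s$ on $\Omega$ and of type $1+\beta_0$ near the control vertices, and*
$$\|(u,y)-(0,y^0)\|_\gamma\lesssim\gamma^c.\tag{27}$$

*Proof.* Type $s$ follows as for $z$. Let $\rho$ equal $r$ near each control vertex, be radial in its disc of radius $r_0$, and be constant outside these discs. Take it smooth and positive away from the control vertices. Put $\omega=(\rho^2+\delta^2)^{-\beta_0/2}$. On the discs,
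$$r|\nabla\omega|+r^2|D^2\omega|\lesssim\beta_0\omega.$$
Let $Q$ be the $L^2$ norm of $\omega(r^{-2}|z^0|+r^{-1}|\nabla z^0|)$ over them. It is finite by (5).

Both $\omega z^0$ and $\omega^2z^0$ have zero flux on $\Gamma$. Apply (5) to the first, and use $(y^0,\mathcal A(\omega^2z^0))=0$ for the second. This gives
$$Q\lesssim\|\omega(y^0-y_d)\|+\beta_0Q,\qquad\|\omega y^0\|\lesssim\|\omega y_d\|+\beta_0Q.$$
For small $\beta_0$, both quantities are bounded as $\delta\to0$. The local $H^2$ estimate and Lemma 6 then give type $1+\beta_0$. Hence the trace $u^0$ of $y^0$ satisfies $|u^0|\lesssim\varrho^{\beta_0-1}$.

To prove (27), define $\hat z_g$ and $\hat S$ like $z_g^\flat$ and $S_0$, but with $\mathcal I_0\cup\mathcal I_1$ in place of $\mathcal I_0$. Near $\Gamma$, the function $\hat z_g$ is piecewise $H^2$. Thus $\hat S:L^p(\Gamma)\to L^2(\Omega)$ is bounded for every $p>1$.

Green's formula $(y^0,g)=-(u^0,\partial_\nu z_g)_\Gamma$ holds whenever $z_g$ vanishes near the control vertices. Indeed, split $z_g$ into a part supported near the sides, where $y^0$ is smooth, and a part vanishing near $\Gamma$.

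Apply this formula to $\hat z_g$, cut off radially at distance $\delta$ from the control vertices. Near them $\nabla\hat z_g$ lies in every $L^p$ with $p<\infty$, so the commutator has $L^2$ norm $O(\delta^{-\beta_0/2})$. The norm of $y^0$ on its support is $O(\delta^{\beta_0})$. Letting $\delta\to0$ therefore gives
$$y^0=\hat Su^0+\sum_{j\in\mathcal I_0\cup\mathcal I_1}b_j^0\xi_j,\qquad b_j^0=(y^0,g_j).$$

Now put $v_\delta=u^0\mathbf 1_{\{\varrho>\delta\}}$ and
$$v=v_\delta+\sum_{j\in\mathcal I_0\cup\mathcal I_1}\epsilon^{1/2-\lambda_j}\big(b_j^0-m_j(v_\delta)\big)\psi_j^\epsilon.$$
This bounded control has the moments $b_j^0$, so $y^0-Sv=\hat S(u^0-v)$. Take $p>1$ with $1/p>1-\beta_0$ and $1/p>\lambda_j$ for all $j\in\mathcal I$. By (16),
$$\|u^0-v\|_{L^p(\Gamma)}\lesssim\delta^{\beta_0-1+1/p}+\delta^{-1}\sum_j\epsilon^{1/p-\lambda_j}.$$
If $\epsilon$ is a high power of $\delta$, we get $\|y^0-Sv\|\lesssim\delta^c$ and $\|v\|_\Gamma\lesssim\delta^{-C}$.

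Since $(0,y_d-y^0)\perp\mathcal G$, the pair $(u,y)$ is also the projection of $(0,y^0)$ onto $\mathcal G$. The left side of (27) is thus $\lesssim\delta^c+\gamma^{1/2}\delta^{-C}$. Choose $\delta$ to be a small power of $\gamma$. ∎

We use a standard $hp$ interpolant [14, Section 3.2]. There is an elementwise projection $\Pi:C(\overline\Omega)\to V_h$ that reduces to Gauss–Lobatto interpolation on each edge and has maximum norm $O(k^C)$ on each element. If $w$ is of type $\beta\in(0,2]$ on an element $K$ and $M$ is large, then
$$\|w-\Pi w\|_{L^\infty(K)}+\|\nabla(w-\Pi w)\|_K\lesssim k^C2^{-\beta L}.\tag{28}$$
On an element touching a vertex, compare $w$ with a constant and use Markov's inequality. On the other elements, polynomials approximate $w$ to within $O(e^{-c_0k})$, and we take $M$ so large that $e^{-c_0k}\le2^{-2L}$.

**Lemma 8.** *For large $M$ and all $\theta\in\mathcal G_h$,*
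$$\|\nabla\theta\|\lesssim k^C2^{L/2}\|\theta\|_\Gamma,\tag{29}$$
$$|a(z,\theta)|\lesssim k^C2^{-sL}\big(\|\theta\|+\|\theta\|_\Gamma\big),\qquad|a(z^0,\theta)|\lesssim2^{-cL}\|\theta\|.\tag{30}$$

*Proof.* Extend $\theta|_\Gamma$ continuously without increasing its maximum, and apply $\Pi$. Comparing energies and using $\|\theta\|_{L^\infty(\Gamma)}\lesssim k2^{L/2}\|\theta\|_\Gamma$ gives (29).

Take a fixed cut-off $\zeta$ that vanishes near the vertices outside $\Gamma$ and equals $1$ outside their discs. Let $\Omega'$ be the union of the elements on which $\zeta\not\equiv1$. Then $\theta-\Pi(\zeta\theta)$ lies in $V_h^0$ and is supported in $\Omega'$. The elements of $\Omega'$ on which $\zeta\not\equiv0$ have diameter $\approx1$. Energy minimality and inverse estimates give $\|\nabla\theta\|_{\Omega'}\lesssim k^C\|\theta\|$.

Write $a(z,\theta)=a(z-\Pi z,\theta)$. On $\Omega'$, use this last bound and (28) with $\beta=s$. Elsewhere use (29) and $\beta=1/2+s$. For $z^0$, use instead $\beta=1+\beta_0$ and $\|\nabla\theta\|\lesssim k^22^L\|\theta\|$ outside $\Omega'$. ∎

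**Theorem 5.** *Let $y_d$ be piecewise analytic. There is $M_0$, independent of $\gamma$, such that the following hold for each fixed $M\ge M_0$ on geometric meshes with $k=ML$. In (a) and (b), the constants $C,c>0$ are independent of $L$ and of $\gamma\in(0,1]$.*

*(a) If $1/2\notin\Lambda$, the method with $\chi=1$ satisfies*
$$\gamma^{1/2}\|u-u_h\|_\Gamma+\|y-y_h\|\le C\exp(-cN^{1/3}).$$

*(b) For arbitrary $\Lambda$, the method with the reduced weight (25) satisfies*
$$\gamma^{1/2}\|u-\chi u_h\|_\Gamma+\|y-y_h\|\le C\exp(-cN^{1/3}).$$

*(c) If $1/2\in\Lambda$, $\gamma$ is fixed and $d\ne0$, the method with $\chi=1$ satisfies*
$$\|u-u_h\|_\Gamma+\|y-y_h\|\gtrsim N^{-C}$$
*for some $C$ and all large $L$.*

*Proof.* We may assume that $L$ is large. Steps 1 to 3 prove (a) and (b) together.

*Step 1: approximation.* Put $t=2^{-L/M}$ and $\epsilon=t^2$. On each side $E$, with arclength $r$, let
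$$u^\epsilon=u\,\big(1-e^{-r/\epsilon}\big)\big(1-e^{-(|E|-r)/\epsilon}\big).$$
Define
$$v=u^\epsilon+\sum_{j\in\mathcal I_0}c_j\psi_j^\epsilon,\qquad c_j=\epsilon^{1/2-\lambda_j}\big(b_j-m_j(u^\epsilon)\big).\tag{31}$$
By (26), $\|u-u^\epsilon\|_\Gamma\lesssim\gamma^{-1}\epsilon^s$. Likewise $|c_j|\lesssim\gamma^{-1}\epsilon^s$ for $j\notin\mathcal R$, and $|c_j|\lesssim\gamma^{-1}$ for $j\in\mathcal R$.

By (7) and (16), $\|S_0\psi_j^\epsilon\|\lesssim\epsilon^s$. For the reduced weight we also have
$$\|\chi^{1/2}\psi_j^\epsilon\|_\Gamma\lesssim t^{1/(2M)}+e^{-c/t}.$$
Since $m(v)=b$, we have $y-Sv=S_0(u-v)$. In both (a) and (b) it follows that
$$\|(u,y)-(v,Sv)\|_{\gamma\chi}\lesssim\gamma^{-1}2^{-cL}.$$

The control $\gamma\epsilon v$ is holomorphic on the rhombi and bounded there by $C\varrho^{1/2}$. It thus has a uniformly bounded extension in $W^{1,3}(\Omega)$. By Gröger's theorem [11], the mixed problem is stable in $W^{1,p}$ for some $p>2$. Hence $\gamma\epsilon Sv$ is uniformly Hölder continuous. Decrease $s$ to this Hölder exponent if necessary. The classical local analytic estimates then show that $\gamma\epsilon Sv$ is of type $s$.

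Put $w=Sv$ and $\theta=S_h(\Pi w|_\Gamma)$. Céa's lemma and (28) give
$$\|w-\theta\|_1\lesssim\|w-\Pi w\|_1\lesssim\gamma^{-1}k^C2^{(2/M-s)L}.$$
For $M>2/s$, the distance from $(u,y)$ to $\mathcal G_h$ is therefore $O(\gamma^{-1}2^{-cL})$.

*Step 2: consistency.* We have $\|\theta\|_\Gamma\le\gamma^{-1/2}t^{-1/(2M)}\|\theta\|_{\gamma\chi}$, and $\|\gamma(1-\chi)u\|_\Gamma\lesssim t^s$ by (26). Combining (15), (30) and Step 1, we obtain $c_1>0$ with
$$\|(u-u_h,y-y_h)\|_{\gamma\chi}\lesssim\gamma^{-1}2^{-2c_1L}.\tag{32}$$

*Step 3: uniformity.* Put $\gamma_L=2^{-c_1L}$. For $\gamma\ge\gamma_L$, the right side of (32) is at most $2^{-c_1L}$.

For $\gamma<\gamma_L$, apply (15) with $p=(0,y^0)$. The inner product there is $a(z^0,\theta)$, so the supremum is exponentially small by (30). The distance from $p$ to $\mathcal G_h$ is nondecreasing in $\gamma$. At $\gamma_L$ it is $O(\gamma_L^c+2^{-c_1L})$, by (27) and (32). Thus $(u_h,y_h)$ is exponentially close to $p$, and so is $(u,y)$ by (27).

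The left side of (32) is therefore $O(2^{-cL})$ for all $\gamma\in(0,1]$. This proves (a). For (b), use $\chi\le\chi^{1/2}$ and
$$\gamma^{1/2}\|(1-\chi)u\|_\Gamma\lesssim\min\{\gamma^{-1/2}t^s,\gamma^c\}\lesssim t^{c'}$$
for some $c'>0$.

*Step 4: the lower bound.* Let $\chi=1$, and allow constants to depend on $\gamma$. In (31), replace $b_j$ by $m_j(u)$ for $j\in\mathcal R$. Then all $c_j$ are $O(\epsilon^s)$. Step 1 gives $\theta_0\in\mathcal G_h$ exponentially close to $(u,y-\sum_{\mathcal R}d_j\xi_j)$.

Let $e$ be the error in (c), and put $\theta=y_h-\theta_0$. For $j\in\mathcal R$,
$$\|\theta\|\lesssim1,\qquad\|\theta\|_\Gamma\lesssim e+2^{-cL},\qquad(\theta,g_j)=d_j+O(e+2^{-cL}).$$
On the other hand, (6) gives $(\theta,g_j)=m_j(\theta|_\Gamma)+a(\sigma_j-\Pi\sigma_j,\theta)$. The first term is $O(k^C\|\theta\|_\Gamma)$ by (12). So is the contribution to the second from the elements on which $\eta\equiv1$, by (28) with $\beta=1/2$ and (29).

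The remaining elements meeting the support of $\sigma_j$ have diameter $\approx1$, and $\sigma_j$ is smooth on them. There its interpolation error decays faster than every power of $k$, so they contribute $o(1)$ by an inverse estimate. Hence $|d_j|\lesssim k^Ce+o(1)$, which proves (c). ∎

**Remark 1.** At resonance, $\chi u_h$ approximates the relaxed control $u$, and $(y_h,g_j)$ approximates the coefficient $b_j$. This does not conflict with Theorem 2, which concerns the true cost of realizing the point source by a piecewise polynomial control.

Without resonance, the trace of $\Pi w$ in Step 1 has $O(L^2)$ coefficients. For piecewise analytic targets and fixed $\gamma$, the quantity in Theorem 2 is then $O(\exp(-cN^{1/2}))$.

**Remark 2.** If $\alpha=1$ and $\Gamma=\partial\Omega$, all exponents exceed $1/2$. Theorem 5(a) thus applies to the unmodified method of [10] on every Lipschitz polygon, convex or not. For $\gamma=0$, system (14) is the Ciarlet–Raviart method [8] for the clamped plate. Letting $\gamma\to0$ gives the same exponential bound for $\|y^0-y_h\|$.

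## 7 Examples

We evaluate the preceding results in two settings. No numerical computation is involved.

### 7.1 Example one

Let $\Omega=(0,1)^2$ and $\Gamma=\partial\Omega$. Put $\alpha=K>1$ on the square whose corners are the midpoints of the edges of $\Omega$, and $\alpha=1$ elsewhere. At each midpoint the three sectors have angles $\pi/4$, $\pi/2$ and $\pi/4$. The symmetric eigenfunctions satisfy $K\tan^2(\lambda\pi/4)=1$. Hence the least exponent is
$$\lambda=\frac4\pi\arctan K^{-1/2},$$
and all the others are at least $2$.

For $K<3+2\sqrt2$, every target has an optimal control, and $\mathcal E_h\approx h^{\lambda-1/2}$. For $K=3+2\sqrt2$ there is resonance, and $\mathcal E_h\approx|\log h|^{-1/2}$. For larger $K$, a generic target has no optimal control, and $\mathcal E_h\approx h^{1/2-\lambda}$. As the contrast grows, the order first falls to zero and then rises again towards $1/2$.

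### 7.2 Example two

Let $\alpha=1$. Where a controlled and an insulated segment meet at the angle $\omega$, the exponents are $(2n-1)\pi/(2\omega)$ for $n\ge1$.

On the unit square with $\Gamma=[0,1/2]\times\{0\}$, the point $(1/2,0)$ is resonant, so Theorems 2, 4 and 5(c) apply. Although the domain is convex and the operator is the Laplacian, the control error for some polynomial targets decays only like $|\log h|^{-1/2}$. On the geometric meshes of Theorem 5, the reduced weight restores exponential convergence.

On an L-shaped domain, let $\Gamma$ be one of the two edges at the re-entrant corner. Then $\min\Lambda=1/3$, and the other positive exponents are at least $1$. A generic target has no optimal control, and $\mathcal E_h\approx h^{1/6}$.
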